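# Safe Spectral Allocation: When Boosting the Bulk Moves Uphill, and How to Prevent It

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral-Aware Muon (SAMuon) gives the leading singular direction of the momentum buffer a smaller step than the rest. Such an update is not the gradient of a convex function, so the usual reason for its expectation to point downhill is lost. We determine how far the head can be suppressed when the gradient noise is Gaussian with Kronecker covariance. An allocation that scales rank $d$ by $s_d f(\sigma_d)$ descends in expectation, for every gradient, covariance and width, **if and only if $s_d$ is nonincreasing and $\sigma f(\sigma)$ is nondecreasing**. The head may therefore be suppressed by value as fast as $1/\sigma$, but not at all by rank. Both SAMuon variants can move uphill at every boost $\gamma>1$. At the tuned boost, this can happen even when the gradient is twice as large as the noise in spectral norm. We find the boost that SAMuon-lite tolerates, up to a constant factor, and construct two head-suppressing variants that never move uphill in expectation. One of them converges at fixed batch size and momentum, including on problems where SAMuon provably does not.

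## 1 Introduction

Muon [1] updates a weight matrix with the polar factor of its momentum buffer, so all singular directions receive the same step. Wu et al. [2] measured the best step along each direction on held-out data. They found that the leading direction (the *head*) tolerates a much smaller step than the others (the *bulk*). Their optimiser, SAMuon, keeps the head at the Muon scale and raises the bulk by a factor $\gamma$, tuned to between 7 and 10. It saves 13–24% of the training tokens in their experiments.

This design uses the rank of a singular direction as if it named a fixed feature of the landscape. However, ranks are computed from a noisy buffer, and the true gradient influences which direction receives which rank. For Muon this is harmless, by convexity of the nuclear norm. For SAMuon, the available guarantee [2, Appendix F] bounds the error by a noise term and leaves the sign of the expected step undetermined. We therefore ask: **how much smaller can the step on the head be before the expected update points uphill?**

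The answer depends on how the head is identified. Figure 3 of [2] plots each allocation twice, once against rank and once against singular value. The two plots agree on a single buffer, but as update rules they behave very differently under noise.

**Our contributions:**

**1) An exact characterisation.** Under Kronecker Gaussian noise, we determine all products of a rank profile and a singular-value response that always descend in expectation (Theorem 4.1). The boundary is Muon for rank profiles, and the response $1/\sigma$ for singular values.

**2) The failure of static rank profiles.** Both SAMuon variants can move uphill (Theorem 4.3). One spike in each covariance factor can make a minimiser unstable for SAMuon-lite (Theorem 4.4). We also give matching bounds, up to a constant, on the boost that it tolerates (Theorem 4.5).

**3) Safe variants and convergence.** We construct two safe head-suppressing updates with scales in $[1,\gamma]$ (Theorem 5.1), and show that the distinction carries over to the full momentum recursion (Theorem 5.2).

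## 2 Related work

**Order-Reversing Updates.** Shumaylov et al. [3] show that steepest descent in a unitarily invariant norm preserves the order of the singular values. Their Freon family reverses this order, with exponents reaching down to the pseudoinverse, and their convergence theorem uses exact gradients. Contra-Muon [4] also reverses the order, by subtracting a multiple of the buffer from the Muon update. The stochastic rate in [2] requires the momentum coefficient to approach one. We keep both momentum and batch size fixed.

**Spectral Updates under Noise.** Xie [5] computes the mean response of Muon under isotropic Gaussian noise. For isotropic noise, all singular values of a noisy matrix increase stochastically with those of its mean. This follows from work of Śniady [6], and Matsuda [7] recently proved a strict form. It implies that every rank is separately a descent direction, so isotropic models cannot reveal the effect studied here. We show that this monotonicity fails for the Kronecker covariances that underlie K-FAC [8], and we identify what survives.

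**Monotone Power Functions.** Das Gupta, Anderson and Mudholkar [9] applied Anderson's inequality [10] one row at a time to study multivariate tests, including determinant tests. Mudholkar [11] enlarged their class of statistics, and Hösli et al. [12] proved related results for Rician channels. Lemma A.1 is the argument of [9]. Our contribution on this side is to identify the cone of updates that it generates through compound matrices, and to prove that this cone cannot be enlarged within the product class.

## 3 Preliminaries

Write $M=\sum_{d\le r}\sigma_d u_dv_d^\top=U\Sigma V^\top$ for the SVD of an $m\times n$ matrix, with $r=\min(m,n)$ and $\sigma_1\ge\sigma_2\ge\cdots$. The spectrum $\sigma$ is padded with zeros. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The matrix $E_{11}$ has a one in position $(1,1)$ and zeros elsewhere.

An *allocation* is a sequence of uniformly bounded, nonnegative measurable functions $q_d$ of the spectrum. Its update is
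$$
Q(M)=\sum_{d\le r}q_d(\sigma)\,u_dv_d^\top. \tag{1}
$$
This is well defined for almost every $M$. As in the theory of [2], we assume exact whitening. The three optimisers of interest are:

- **Muon:** $q_d=1$.
- **SAMuon-lite:** $q_1=1$, and $q_d=\gamma$ for $d\ge2$.
- **SAMuon:** $q_d=1+(\gamma-1)\min\{1,\log d/\log k\}$, where $k\ge2$ is of order $\sqrt r$.

*Kronecker noise* is a matrix $Z=A^{1/2}XB^{1/2}$, where $A,B\succ0$ and $X$ has independent standard normal entries. We model the buffer as $G+Z$, where $G$ is the true gradient. Theorem 5.2 connects this model to the actual recursion. The *alignment* of an update is
$$
\mathcal A_Q(G)=\langle G,\bar Q(G)\rangle,\qquad \bar Q(G)=\mathbb E\,Q(G+Z). \tag{2}
$$
This is the expected first-order loss reduction on an independent batch. For a single rank, it is the expected numerator of the step size probed in [2].

**Definition 3.1.** An allocation is *safe* if $\mathcal A_Q(G)\ge0$ for all $m,n,A,B$ and $G$.

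Suppose $Q=\nabla\Phi$ with $\Phi$ convex and even. Then $\theta\mapsto\mathbb E\,\Phi(\theta G+Z)$ is convex and even, so its derivative $\mathcal A_Q(G)$ at $\theta=1$ is nonnegative. This standard argument covers Muon, but no order-reversing allocation.

## 4 Which spectral allocations are safe?

### 4.1 Mechanism: the noise fixes a product

Suppose that both covariance factors have a dominant direction. At large width, the first row and first column of the noise can both have nearly deterministic length $c$, while the remainder is small in spectral norm. With gradient $\theta E_{11}$, the buffer then reduces to
$$
\begin{pmatrix}\theta&c\\c&0\end{pmatrix},
\qquad\text{with singular values }x>y,\quad x-y=\theta,\quad xy=c^2. \tag{3}
$$
The product $xy$ does not depend on the gradient. When the gradient raises the first singular value it must lower the second, so the second singular direction points uphill. If the two directions receive scales $q$ and $q'$, then
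$$
Q_{11}=\frac{xq-yq'}{x+y}. \tag{4}
$$
Descent thus requires $q'/q\le x/y$. Our main theorem shows that, for product allocations, this is the only obstruction.

### 4.2 The characterisation

**Theorem 4.1 (Safe Allocations).** *Let $q_d=s_df(\sigma_d)$, where the sequence $(s_d)_{d\ge1}$ is bounded above and away from zero, and $f:(0,\infty)\to(0,\infty)$ is bounded and continuous. The allocation is safe if and only if*
$$
s_1\ge s_2\ge\cdots\qquad\text{and}\qquad \sigma\mapsto\sigma f(\sigma)\ \text{ is nondecreasing}.
$$

For example, the capped power $f(\sigma)=\min\{1,(\tau/\sigma)^p\}$, with $p\ge0$, is safe exactly when $p\le1$. The critical exponent is that of the pseudoinverse endpoint in [3]. The obstruction also applies beyond the product class.

**Theorem 4.2 (The Boost Cannot Exceed the Gap).** *Suppose that each $q_d$ is continuous in the supremum norm on spectra. If the allocation is safe, then $\sigma_dq_d(\sigma)\ge\sigma_{d'}q_{d'}(\sigma)$ for every spectrum $\sigma$ and all $d<d'$.*

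The proofs are in Appendices A and B.

### 4.3 Consequences for SAMuon

The profile of the full SAMuon changes with width, so it needs a separate statement.

**Theorem 4.3 (SAMuon Can Move Uphill).** *Fix $\gamma>1$ and $\theta,c>0$, and define $x,y$ by (3). Consider SAMuon-lite, or SAMuon with any $2\le k=o(n)$. There are $n\times n$ Kronecker noises such that, as $n\to\infty$, $\|Z\|\to c$ in probability and*
$$
\mathcal A_Q(\theta E_{11})\longrightarrow\theta\,\frac{x-\gamma y}{x+y}.
$$
*The limit is negative exactly when $\theta/c<\sqrt\gamma-1/\sqrt\gamma$.*

At $\gamma=7.07$, ascent persists until the gradient is about $2.28$ times as large as the noise in spectral norm.

**One spike per factor can destabilise the minimiser.** Consider
$$
A=B=\operatorname{diag}\big(1,\tfrac{c^2}{N}I_N\big),\qquad
\mathcal L(W)=\tfrac12\operatorname{tr}(W^\top AWB). \tag{5}
$$
This loss is strongly convex, and its Hessian equals the noise covariance.

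**Theorem 4.4 (Instability).** *Suppose that*
$$
c^2>\frac{\pi\gamma}{2(\gamma-1)^2}.
$$
*For all large $N$, the minimiser of (5) is a linearly unstable equilibrium of the mean SAMuon-lite dynamics $\dot W=-\bar Q(\nabla\mathcal L(W))$. This remains true when $Z$ is multiplied by any positive constant.*

A larger batch only rescales $Z$, so it does not restore stability. The choice $c^2=1/3$ covers both boosts tuned in [2], namely $7.07$ and $10$. For this choice, the energy share $\mathbb E\sigma_1(Z)^2/\mathbb E\|Z\|_F^2$ has a limit between 85% and 90%. This is comparable to the head concentration reported in [2].

**The tolerated boost is set by the stable rank of the noise.** Let $\zeta$ be the median of $\|Z\|$, and put
$$
\rho=\zeta\,\big(\mathbb E\|Z\|_F^2\big)^{1/2}\big(\mathbb E\|Z\|^{-4}\big)^{1/2}.
$$
When $\mathbb E\|Z\|^{-4}$ is of order $\zeta^{-4}$, the quantity $\rho^2$ is comparable to the stable rank $\mathbb E\|Z\|_F^2/\zeta^2$.

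**Theorem 4.5 (Tolerated Boost).** *Let $Q$ be SAMuon-lite.*

*(i) For any Kronecker noise and $1\le\gamma\le1+10^{-3}/\rho$, we have $\mathcal A_Q(G)\ge0$ for every $G$.*

*(ii) For every $\gamma\in(1,2]$, there is a Kronecker noise with $\gamma\le1+4/\rho$, and a gradient $G$, such that $\mathcal A_Q(G)<0$.*

Theorems 4.3 and 4.4 are proved in Appendix B, and Theorem 4.5 in Appendix C.

## 5 Safe variants of SAMuon

### 5.1 Anchoring the head by value

**A threshold variant.** For a fixed threshold $\tau>0$, take $f(\sigma)=1+(\gamma-1)\min\{1,\tau/\sigma\}$. The update is
$$
Q^{\tau}(M)=\gamma\,UV^\top-(\gamma-1)\sum_{\sigma_d>\tau}\Big(1-\frac{\tau}{\sigma_d}\Big)u_dv_d^\top. \tag{6}
$$
Directions below the threshold receive the full boost, and a dominant head stays near the Muon scale. Like SAMuon, this needs only the polar factor and the leading singular triples.

**A scale-free variant.** The threshold can be avoided by using
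$$
Q^{\mathrm{sf}}(M)=\frac{\gamma\|M\|_*\,UV^\top-(\gamma-1)M}{\sqrt{\gamma\|M\|_*^2-(\gamma-1)\|M\|_F^2}}. \tag{7}
$$
This has the form of Contra-Muon [4], with coefficients chosen to make it safe. It needs no singular vectors beyond the polar factor, because $\|M\|_*=\langle M,UV^\top\rangle$.

**Theorem 5.1 (Safe Head Suppression).** *For every $\gamma\ge1$, the updates (6) and (7) are safe, and their scales satisfy $1\le q_1\le q_2\le\dots\le\gamma$. The scales of (7) tend to those of SAMuon-lite as $\sigma_1/\|M\|_*\to1$. Moreover, for every Kronecker noise and every $G$,*
$$
\mathcal A_{Q^\tau}(G)\ \ge\ \mathcal A_{\mathrm{Muon}}(G)\ \ge\ \frac{\|G\|_F^2}{4(\|G\|+\zeta)}. \tag{8}
$$

The bound (8) has no explicit dependence on the dimension or on the conditioning of $A$ and $B$. The proof is in Appendix A.

### 5.2 Algorithm analysis: convergence at fixed batch size and momentum

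Let $\mathcal L$ be bounded below, with $L$-Lipschitz gradient. Let $\Xi_t$ be i.i.d. Kronecker noise, and fix $\mu\in[0,1)$. Starting from $M_0=0$ and a fixed $W_1$, run
$$
M_t=\mu M_{t-1}+(1-\mu)\big(\nabla\mathcal L(W_t)+\Xi_t\big),\qquad
W_{t+1}=W_t-\eta\,Q(M_t). \tag{9}
$$
Alignments now refer to the stationary buffer noise $Z\sim\sqrt{(1-\mu)/(1+\mu)}\;\Xi_1$.

**Theorem 5.2 (Convergence and Non-Convergence).**

*(i) Suppose $\mathcal A_Q\ge\epsilon\,\mathcal A_{\mathrm{Muon}}$ for some $\epsilon>0$. With $\eta=T^{-1/2}$,*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(W_t)\|_F=O(T^{-1/4}).
$$
*The constant may depend on everything except $T$.*

*(ii) Suppose $\mathcal A_Q(G_0)<0$. Take $\mathcal L(W)=\langle G_0,W\rangle^2/(2\|G_0\|_F^2)$, $W_1=G_0$ and $\eta=T^{-a}$, for any $a\in(0,1)$. With probability tending to one as $T\to\infty$,*
$$
\min_{t\le T}\|\nabla\mathcal L(W_t)\|_F\ge\tfrac12\|G_0\|_F.
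$$

Part (i) covers Muon, the update (6), and any safe update plus a positive multiple of Muon. By Theorem 4.3, part (ii) covers both SAMuon variants, for every $\gamma>1$ and every $\mu$. The bound in [2] contains a noise floor for all of these methods at fixed momentum. Under Kronecker noise, a floor can really occur for SAMuon, whereas Muon and (6) have none. The proof is in Appendix D.

## 6 Discussion

**Relation to the measured gains.** Safety is a worst-case, first-order property, and our counterexamples are asymptotic in width. They do not contradict the experiments of [2], whose probes find a positive step at rank two along Muon trajectories. We have run no experiments, and we do not claim that (6) or (7) trains faster than SAMuon. Equation (4) suggests a simple diagnostic: compare $q_2/q_1$ with $\sigma_1/\sigma_2$ in each layer.

**What remains open.** We do not characterise safety when each scale depends arbitrarily on the whole spectrum. For such allocations, Theorem 4.2 gives a necessary condition and Lemma A.1 a sufficient one. In particular, the guarantee for (6) does not cover a threshold computed from the current buffer. Our counterexamples also use anisotropy in both factors, and we do not know whether one anisotropic factor is enough.

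## 7 Conclusion

Under Kronecker noise, a stronger gradient stochastically increases the products $\sigma_1\cdots\sigma_k$, although it can decrease individual singular values. This determines how far a product allocation can favour the bulk. A width-independent rank profile cannot go beyond Muon and remain safe. A response to the singular values can do so, provided that it decays no faster than $1/\sigma$.

## Appendix A: Proofs of safety

### A.1 Setup and notation

We use Anderson's inequality [10]: if $z$ is a centred Gaussian vector and $K$ is a convex set with $K=-K$, then $\Pr(z+\theta g\in K)$ is nonincreasing in $\theta\ge0$, for every vector $g$.

The compound matrix $\wedge^jM$ consists of the $j\times j$ minors of $M$, with $\wedge^0M=1$. Its singular values are the products $\sigma_{i_1}\cdots\sigma_{i_j}$ with $i_1<\dots<i_j$. Each minor is affine in any one row of $M$. Hence every norm of $\wedge^jM$ is convex in each row separately.

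Finally, $\nabla\sigma_d(M)=u_dv_d^\top$ whenever $\sigma_d$ is simple and positive.

**Lemma A.1 (after [9]).** *Let $P$ be a function of the singular values that is convex in each row separately. Suppose that $\Phi=\phi\circ P$ is Lipschitz, with $\phi$ nondecreasing. Then $\mathbb E\langle G,\nabla\Phi(G+Z)\rangle\ge0$ for every $G$ and every Kronecker noise $Z$.*

*Proof.* Left multiplication by an orthogonal matrix preserves $P$, so we may assume that $A$ is diagonal. The rows of $Z$ are then independent centred Gaussian vectors.

Changing the sign of one row also preserves $P$. With the other rows fixed, each sublevel set of $P$ is therefore convex and symmetric in the remaining row. Let $0\le\theta\le\theta'$, and let $g_i$ be row $i$ of $G$. Apply Anderson's inequality conditionally on the other rows. It shows that moving the mean of row $i$ from $\theta g_i$ to $\theta'g_i$ cannot increase $\Pr(P\le a)$, for any $a$.

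Doing this for each row in turn shows that $P(\theta G+Z)$ is stochastically nondecreasing in $\theta\ge0$. Thus $\mathbb E\,\Phi(\theta G+Z)$ is nondecreasing. Since $\Phi$ is Lipschitz and $Z$ has a density, we may differentiate under the expectation at $\theta=1$. ∎

### A.2 Sufficiency in Theorem 4.1

**Step 1: Elementary updates.** For $k\le r$ and $\tau>0$, let
$$
P_{k,\tau}(M)=\prod_{d\le k}\max\Big\{1,\frac{\sigma_d}{\tau}\Big\}
=\max_{0\le j\le k}\tau^{-j}\|{\wedge^j}M\|.
$$
The second expression is convex in each row. The first shows that $\log P_{k,\tau}$ is Lipschitz, with gradient almost everywhere equal to
$$
Q_{k,\tau}(M)=\sum_{d\le k}\frac{\mathbf 1\{\sigma_d>\tau\}}{\sigma_d}\,u_dv_d^\top.
$$
By Lemma A.1, $Q_{k,\tau}$ has nonnegative alignment.

**Step 2: Mixing.** The function $h(\sigma)=\sigma f(\sigma)$ is continuous and nondecreasing, and $h(0+)=0$. Put $c_k=s_k-s_{k+1}\ge0$ for $k<r$, and $c_r=s_r$. Then
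$$
Q=\sum_{k\le r}c_k\int_0^\infty Q_{k,\tau}\,dh(\tau).
$$
Fubini's theorem applies because $\int|\langle G,Q_{k,\tau}\rangle|\,dh(\tau)\le k\|G\|\sup f$. Hence $\mathcal A_Q(G)\ge0$. ∎

### A.3 Proof of Theorem 5.1

**Step 1: The threshold variant.** The update $Q^\tau$ is Muon plus $\gamma-1$ times the update with response $\min\{1,\tau/\sigma\}$. The latter is safe because $\min\{\sigma,\tau\}$ is nondecreasing. This gives the first inequality in (8). The claims about its scales are immediate.

**Step 2: The bound for Muon.** Put $\lambda=\|G\|+\zeta$ and $f(\sigma)=1-\frac12\min\{1,\sigma/\lambda\}$. Then $\sigma f(\sigma)$ is nondecreasing, so this response is safe. Equivalently,
$$
\mathcal A_{\mathrm{Muon}}(G)\ge\frac1{2\lambda}\,\mathbb E\langle G,\Pi(G+Z)\rangle,
$$
where $\Pi$ clips singular values at $\lambda$. The map $\Pi$ is the Euclidean projection onto a spectral-norm ball, so it is odd and monotone. By symmetry of $Z$,
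$$
\mathbb E\langle G,\Pi(G+Z)\rangle=\mathbb E\,\tfrac12\langle G,\Pi(Z+G)-\Pi(Z-G)\rangle.
$$
The integrand on the right is nonnegative. It equals $\|G\|_F^2$ when $\|Z\|\le\zeta$, an event of probability $1/2$. This proves (8).

**Step 3: The scale-free variant.** Let
$$
P=\|M\|_*^2+2(\gamma-1)\|{\wedge^2}M\|_*=\gamma\|M\|_*^2-(\gamma-1)\|M\|_F^2.
$$
This is convex in each row, and $Q^{\mathrm{sf}}=\nabla\sqrt P$. Write $a=\|M\|_*$ and $b=a-\sigma_1$. The scales are
$$
q_d=\frac{\gamma a-(\gamma-1)\sigma_d}{\sqrt P}.
$$
Since $\|{\wedge^2}M\|_*=\sum_{i<j}\sigma_i\sigma_j\le ab$, we have $a\le\sqrt P\le a+(\gamma-1)b$. This gives $1\le q_1\le q_2\le\dots\le\gamma$, and also the stated limit as $b/a\to0$. In particular $\sqrt P$ is Lipschitz, so Lemma A.1 applies. ∎

## Appendix B: Proofs of ascent

### B.1 Reduction to a two-by-two block

We use two standard facts.

- Suppose a simple eigenvalue of a symmetric matrix is at distance at least $\delta$ from the others. A symmetric perturbation of norm $\varepsilon<\delta/2$ moves it by at most $\varepsilon$. Up to sign, its unit eigenvector moves by at most $C\varepsilon/\delta$, with $C$ universal (Weyl's inequality and [13]).
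- The singular values of a standard Gaussian $a\times b$ matrix with $a\le b$ lie within $\sqrt a+u$ of $\sqrt b$, with probability at least $1-2e^{-u^2/2}$ [14].

**Lemma B.1.** *Suppose that $M^0$ is the direct sum of the block (3) and a matrix $R$, in left and right orthonormal bases that begin with the first standard basis vectors. Suppose the singular values of $R$ are at distance at least $\delta>0$ from $x$ and $y$. Let $d<d'$ be the ranks of $x,y$ in $M^0$. If $\|M-M^0\|\le\varepsilon\le\varepsilon_0$, then*
$$
\Big|Q_{11}(M)-\frac{xq_d-yq_{d'}}{x+y}\Big|\le C\sqrt\varepsilon,
$$
*with the scales evaluated at $\sigma(M)$. The constants $\varepsilon_0$ and $C$ depend only on $x,y,\delta$ and the bound on the scales.*

*Proof.* The block has eigenvalues $x$ and $-y$, with unit eigenvectors
$$
w_+=\frac{(\sqrt x,\sqrt y)}{\sqrt{x+y}},\qquad w_-=\frac{(\sqrt y,-\sqrt x)}{\sqrt{x+y}}.
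$$
Its singular pairs are therefore $(w_+,w_+)$ and $(w_-,-w_-)$.

Apply the first fact to the symmetric dilations $\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$ of $M^0$ and $M$. The singular pairs of $M$ at ranks $d,d'$ are within $O(\varepsilon)$ of the two pairs above, up to a common sign in each pair. They contribute $(xq_d-yq_{d'})/(x+y)+O(\varepsilon)$ to $Q_{11}$.

The squared first coordinates of $u_d$ and $u_{d'}$ sum to $1-O(\varepsilon)$. By the inequalities of Bessel and Cauchy–Schwarz, all other ranks together contribute $O(\sqrt\varepsilon)$. ∎

**Lemma B.2.** *Fix $x>y>0$, and put $\theta=x-y$ and $c=\sqrt{xy}$. Let $l=o(N)$, and let $p_1,\dots,p_l$ lie in a fixed compact subset of $(0,\infty)\setminus\{x,y\}$. There are Kronecker noises of size $(N+1)\times(N+1)$ such that*
$$
\|\theta E_{11}+Z-M^0\|\to0\quad\text{in probability}.
$$
*Here $M^0$ is a random matrix of the form in Lemma B.1, with $R=\operatorname{diag}(p_1,\dots,p_l)\oplus0$. Moreover, $\|Z\|-\max\{c,p_1,\dots,p_l\}\to0$ in probability.*

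*Proof.* Put $\alpha=((l+1)/N)^{1/4}$, which tends to zero, and take
$$
A^{1/2}=\operatorname{diag}(c,p_1,\dots,p_l,\alpha I_{N-l}),\qquad
B^{1/2}=N^{-1/2}\operatorname{diag}(c/\alpha,I_N).
$$
Split $Z$ after row $l+1$ and after the first column. The second fact gives the following.

- The upper left block has norm $O_P\big(\alpha^{-1}\sqrt{(l+1)/N}\big)=O_P(\alpha)$.
- The lower right block has norm $O_P(\alpha)$.
- The lower left block is a vector whose length tends to $c$ in probability.
- The upper right block is within $O_P(\alpha^2)$ of $\operatorname{diag}(c,p_1,\dots,p_l)\,O$, where $O$ has orthonormal rows.

Replace the first two blocks by zero, rescale the third to length $c$, and replace the fourth by its approximation. The resulting matrix has nonzero singular values $c,c,p_1,\dots,p_l$. Adding $\theta E_{11}$ gives $M^0$. ∎

The two lemmas and bounded convergence give
$$
\mathcal A_Q(\theta E_{11})=\theta\,\frac{x\,\mathbb Eq_d-y\,\mathbb Eq_{d'}}{x+y}+o(1). \tag{10}
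$$
By Weyl's inequality, the spectrum of the buffer differs from that of $M^0$ by $o_P(1)$ in the supremum norm.

### B.2 Detailed proofs

**Necessity in Theorem 4.1.** Fix $d$ and $x>y>0$. Choose $l=d-1$ and all $p_i=2x$, so that $x,y$ have ranks $d,d+1$. Safety and (10) give
$$
s_d\,xf(x)\ge s_{d+1}\,yf(y).
$$
Letting $y\uparrow x$ gives $s_d\ge s_{d+1}$. The sequence therefore converges to a positive limit. Letting $d\to\infty$ now gives $xf(x)\ge yf(y)$. ∎

**Proof of Theorem 4.2.** The claim is trivial if $\sigma_{d'}=0$. By continuity, we may assume that the nonzero entries of $\sigma$ are distinct. Take $x=\sigma_d$ and $y=\sigma_{d'}$, and let the $p_i$ be the other nonzero entries. The spectrum of the buffer tends to $\sigma$ in probability, so (10) gives the claim. ∎

**Proof of Theorem 4.3.** For SAMuon-lite, take $l=0$. For SAMuon, take $l=k-2$ and all $p_i=c$. Since $y<c<x$, the values $x,y$ then have ranks $1$ and $k$. In both cases $q_d=1$ and $q_{d'}=\gamma$, and (10) gives the limit. It is negative exactly when $x/y<\gamma$. Finally, $\theta/c=\sqrt{x/y}-\sqrt{y/x}$ is increasing in $x/y$. ∎

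**Proof of Theorem 4.4.**

**Step 1: An invariant line.** We have $\nabla\mathcal L(wE_{11})=wE_{11}$. Changing the sign of any row or column other than the first preserves the law of $wE_{11}+Z$. Hence $\bar Q(wE_{11})=b_N(w)E_{11}$, where $b_N$ is smooth and odd.

It suffices to show that $b_N'(0)<0$. Multiplying $Z$ by $\epsilon>0$ replaces $b_N(w)$ by $b_N(w/\epsilon)$, which preserves this sign.

**Step 2: The linear response.** Let $\xi=Z_{11}\sim N(0,1)$. Differentiating the Gaussian density gives $b_N'(0)=\mathbb E[\xi\,Q_{11}(Z)]$. The integrand is unchanged when the first row changes sign, so we may replace $\xi$ by $|\xi|$.

The rest of the first row and the rest of the first column have lengths tending to $c$. The remaining block has norm $O_P(N^{-1/2})$. Conditionally on $\xi$, Lemma B.1 thus applies with $\theta=|\xi|$ and $R=0$. Writing $S=x+y=\sqrt{\xi^2+4c^2}$, dominated convergence gives
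$$
b_N'(0)\longrightarrow\frac{\gamma+1}2\,\mathbb E\frac{\xi^2}{S}-\frac{\gamma-1}2\,\mathbb E|\xi|.
$$

**Step 3: The sign.** Under the law weighted by $|\xi|/\mathbb E|\xi|$, the variable $|\xi|$ has mean $\sqrt{\pi/2}$. The function $u/\sqrt{u^2+4c^2}$ is concave for $u\ge0$. By Jensen's inequality,
$$
\mathbb E\frac{\xi^2}{S}\le\frac{\mathbb E|\xi|}{\sqrt{1+8c^2/\pi}}.
$$
The limit is therefore negative if $1+8c^2/\pi>(\gamma+1)^2/(\gamma-1)^2$. This is the stated condition. ∎

**The energy share.** We have $\mathbb E\|Z\|_F^2=(1+c^2)^2$, and $\|Z\|_F$ is bounded in $L^4$ uniformly in $N$. Since $x=(S+|\xi|)/2$,
$$
\mathbb E\sigma_1(Z)^2\to\tfrac12\big(1+2c^2+\mathbb E[|\xi|S]\big).
$$
Jensen's inequality under the weighted law, together with Cauchy–Schwarz, gives
$$
\sqrt{1+8c^2/\pi}\le\mathbb E[|\xi|S]\le\sqrt{1+4c^2}.
$$
At $c^2=1/3$, the limiting share lies between $0.85$ and $0.90$.

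## Appendix C: Proof of Theorem 4.5

Put $F^2=\mathbb E\|Z\|_F^2=\operatorname{tr}A\operatorname{tr}B$ and $\omega^2=\mathbb E\|Z\|^{-4}$, so that $\rho=\zeta F\omega$. We may assume $\omega<\infty$. The definition of the median gives $F^2\ge\zeta^2/2$ and $\omega^2\ge\zeta^{-4}/2$, and hence $\rho\ge1/2$.

Let $\mathcal A_1$ be the alignment of the head $u_1v_1^\top$. We show that
$$
\mathcal A_1(G)\le960\,\rho\,\mathcal A_{\mathrm{Muon}}(G). \tag{11}
$$
Part (i) follows, because $\mathcal A_Q=\gamma\mathcal A_{\mathrm{Muon}}-(\gamma-1)\mathcal A_1$.

**Step 1: Large gradients.** If $\|G\|_F\ge\zeta/4$, then (8) gives $\mathcal A_{\mathrm{Muon}}(G)\ge\|G\|_F/20\ge\mathcal A_1(G)/20$, which implies (11). From now on, assume $\|G\|_F<\zeta/4$. Then
$$
8\|G\|_F^2\le F^2,\qquad \mathcal A_{\mathrm{Muon}}(G)\ge\frac{\|G\|_F^2}{5\zeta}. \tag{12}
$$

**Step 2: Replacing the gradient by noise.** Assume $A=\operatorname{diag}(a_i)$, and let $g_i^\top$ be the rows of $G$. The function $\theta\mapsto\mathbb E\|Z+\theta G\|$ is convex and even, so
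$$
\mathcal A_1(G)\le\mathbb E\|Z+2G\|-\mathbb E\|Z\|.
$$
Let $\Gamma$ be an independent diagonal matrix with standard normal entries, and let $D$ be its sign. Changing row signs and then applying Jensen's inequality gives
$$
\mathbb E\|Z+2G\|=\mathbb E\|Z+2DG\|\le\mathbb E\|Z+\sqrt{2\pi}\,\Gamma G\|.
$$
The last matrix has independent centred Gaussian rows, with covariances $a_iB+2\pi g_ig_i^\top$.

**Step 3: An interpolation that stays close to Kronecker form.** For $\nu\in[0,8]$, define
$$
S_\nu=(\operatorname{tr}A)B+\nu G^\top G,\qquad
t_i=a_i\operatorname{tr}B+\nu|g_i|^2,\qquad
C_i(\nu)=\frac{t_iS_\nu}{F^2}+\nu g_ig_i^\top.
$$
Let $Y_\nu$ have independent rows $y_i\sim N(0,C_i(\nu))$. Then $Y_0$ has the law of $Z$, and $C_i'(\nu)\succeq0$. Also $C_i(8)\succeq a_iB+2\pi g_ig_i^\top$. Adding independent centred noise cannot decrease an expected norm, so
$$
\mathcal A_1(G)\le\mathbb E\|Y_8\|-\mathbb E\|Y_0\|.
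$$
By (12), $\sum_it_i=\operatorname{tr}S_\nu=F^2+\nu\|G\|_F^2\le2F^2$. Therefore
$$
\operatorname{tr}C_i\le3t_i,\qquad \sum_iC_i\preceq3S_\nu,\qquad
\sum_i\operatorname{tr}\big(C_i(8)-C_i(0)\big)\le32\|G\|_F^2. \tag{13}
$$

**Step 4: The row Hessians.** Write $Y=Y_\nu$. Let $H_i\succeq0$ be the Hessian of $\mathbb E\|Y\|$ with respect to the mean of row $i$. Gaussian interpolation and integration by parts give
$$
\frac{d}{d\nu}\mathbb E\|Y_\nu\|=\frac12\sum_i\operatorname{tr}(H_iC_i'),\qquad
H_iC_i=\mathbb E\big[(u_1)_i\,v_1y_i^\top\big].
$$
Let $z$ be a unit top eigenvector of $H_i$. The singular vector equations give $|(u_1)_i|\le|y_i|/\|Y\|$ and $|z^\top v_1|\le|Yz|/\|Y\|$. Thus
$$
\|H_i\|\,z^\top C_iz\le\mathbb E\big[\,|y_i|\,|Yz|\,|z^\top y_i|\,\|Y\|^{-2}\big].
$$
Apply Hölder's inequality with exponents $6,6,6,2$. The length of a centred Gaussian vector has $L^6$ norm at most $15^{1/6}$ times its $L^2$ norm. Moreover, $Y$ has the law of $Z$ plus independent noise, so Anderson's inequality gives $\mathbb E\|Y\|^{-4}\le\omega^2$. Using (13) and $t_iS_\nu\preceq F^2C_i$, we obtain
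$$
\|H_i\|\,z^\top C_iz
\le\sqrt{15}\,\omega\,\big(9\,t_i\,z^\top S_\nu z\;z^\top C_iz\big)^{1/2}
\le12\,\omega F\,z^\top C_iz.
$$
Hence $\|H_i\|\le12\,\omega F$. Integrating over $\nu$ and using (13) gives $\mathcal A_1(G)\le192\,\omega F\|G\|_F^2$. Together with (12), this proves (11).

**Step 5: Sharpness.** Use the noise (5) with $c=2/(\gamma-1)\ge2$. The condition of Theorem 4.4 holds because $\gamma\le2$. For large $N$ and small $w>0$, we thus have $\mathcal A_Q(wE_{11})=wb_N(w)<0$.

Here $F=1+c^2$. Since $\|Z\|\le c+|\xi|+o_P(1)$, we have $\zeta\le c+1$ for large $N$. The first row gives $\|Z\|^2\ge c^2\chi_N^2/N$, so $\limsup\omega\le c^{-2}$. Consequently,
$$
\limsup_{N\to\infty}\rho\le(1+c^{-2})(c+1)<2c=\frac4{\gamma-1}.
$$
This proves part (ii). ∎

## Appendix D: Proof of Theorem 5.2

### D.1 Setup and notation

In this appendix, $|\cdot|$ is the Frobenius norm, $K=\sup|Q|$ and $g_t=\nabla\mathcal L(W_t)$. Constants $C$ do not depend on $t$, $T$ or $\eta\le1$. Note that $|g_{t+1}-g_t|\le LK\eta$.

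Draw an independent copy $Z_0$ of $Z$, and put $Z_t=\mu Z_{t-1}+(1-\mu)\Xi_t$. Every $Z_t$ has the law of $Z$. Let $\mathcal F_t$ be generated by $Z_0,\Xi_1,\dots,\Xi_t$. The next lemma uses the Poisson-equation method of stochastic approximation [15].

**Lemma D.1.** *The recursion (9) satisfies*
$$
Q(M_t)=\bar Q(g_t)+\varepsilon_t+H_t-H_{t+1}+R_t.
$$
*Here $\varepsilon_t$ is a martingale difference sequence. For every finite $p$, both $\varepsilon_t$ and $H_t$ are bounded in $L^p$, uniformly in $t$ and $\eta$. Finally,*
$$
|R_t|\le C\eta(1+|Z_t|)+C\mu^t(1+|Z_0|).
$$

*Proof.* The lag $D_t=M_t-g_t-Z_t$ satisfies
$$
D_1=-\mu(g_1+Z_0),\qquad D_t=\mu(D_{t-1}+g_{t-1}-g_t).
$$
It is therefore $\mathcal F_{t-1}$-measurable, and $|D_t|\le C\eta+C\mu^t(1+|Z_0|)$.

For $j\ge1$, let $Q_j(Y)=\mathbb E\,Q\big(Y+\sqrt{1-\mu^{2j}}\,Z\big)$. Differentiating the Gaussian density bounds the first two derivatives of $Q_j$, uniformly in $j$. Define
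$$
H(g,z)=\sum_{j\ge1}\big[Q_j(g+\mu^jz)-\bar Q(g)\big].
$$
Since $\bar Q(g)=\mathbb E\,Q_j(g+\mu^jZ)$, the $j$th term and its derivative in $g$ are at most $C\mu^j(1+|z|)$. Hence $H$ and its derivative in $g$ are at most $C(1+|z|)$. Since $(1-\mu)\Xi_1$ has the law of $\sqrt{1-\mu^2}\,Z$, shifting the summation index gives
$$
H(g,z)-\mathbb E\,H\big(g,\mu z+(1-\mu)\Xi_1\big)=Q_1(g+\mu z)-\bar Q(g). \tag{14}
$$

Put $H_t=H(g_t,Z_{t-1})$. Let $\varepsilon_t$ be $Q(M_t)+H(g_t,Z_t)$ minus its conditional mean given $\mathcal F_{t-1}$. We have $\mathbb E[Q(M_t)\mid\mathcal F_{t-1}]=Q_1(g_t+D_t+\mu Z_{t-1})$. By (14), the decomposition holds with
$$
R_t=Q_1(g_t+D_t+\mu Z_{t-1})-Q_1(g_t+\mu Z_{t-1})+H(g_{t+1},Z_t)-H(g_t,Z_t).
$$
The stated bounds follow from those on $D_t$, $Q_1$ and $H$. ∎

### D.2 Proof of part (i)

**Step 1: The descent lemma.** Smoothness and the lower bound on $\mathcal L$ give
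$$
\sum_{t\le T}\mathbb E\langle g_t,Q(M_t)\rangle\le C(\eta^{-1}+\eta T).
$$

**Step 2: The error terms.** Substitute Lemma D.1. The martingale terms have mean zero. Summation by parts, with $|g_T|\le|g_1|+LK\eta T$, bounds the terms $H_t-H_{t+1}$ by $C(1+\eta T)$.

For $R_t$, expand $Z_t=\mu^tZ_0+(1-\mu)\sum_{i\le t}\mu^{t-i}\Xi_i$. The gradient $g_t$ is independent of $Z_0$, and $g_i$ is independent of $\Xi_i$. Since $|g_t-g_i|\le LK\eta(t-i)$,
$$
\mathbb E\big[|g_t||\Xi_i|\big]\le\big(\mathbb E|g_t|+2LK\eta(t-i)\big)\,\mathbb E|\Xi_i|.
$$
It follows that $\mathbb E[|g_t||Z_t|]\le C(1+\mathbb E|g_t|)$. Also $\sum_t\mu^t|g_t|\le C$. Altogether,
$$
\sum_{t\le T}\mathbb E\,\mathcal A_Q(g_t)\le C\Big(\eta^{-1}+\eta T+\eta\sum_{t\le T}\mathbb E|g_t|\Big).
$$

**Step 3: The rate.** Let $\psi(u)=u^2/(u+\zeta)$. By (8), $\mathcal A_Q(g)\ge\epsilon\,\psi(|g|)/4$. Since $u\le\psi(u)+\zeta$, the last sum can be absorbed when $\eta$ is small. With $\eta=T^{-1/2}$, convexity of $\psi$ then gives
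$$
\psi\Big(\frac1T\sum_{t\le T}\mathbb E|g_t|\Big)\le CT^{-1/2}.
$$
This proves the claimed rate. ∎

### D.3 Proof of part (ii)

**Step 1: An interval of outward drift.** Put $E=G_0/|G_0|$ and $w_t=\langle E,W_t\rangle$. Then $g_t=w_tE$ and $w_1=|G_0|$. The function $b(w)=\langle E,\bar Q(wE)\rangle$ is continuous, and $b(w_1)<0$. Choose $\beta>0$ and $0<\delta\le w_1/2$ such that $b\le-\beta$ on $I=[w_1-\delta,w_1+\delta]$.

**Step 2: Fluctuations over a block.** Cover $\{1,\dots,T\}$ by consecutive blocks of $J=\lfloor\delta/(2K\eta)\rfloor$ steps, running the recursion past $T$ if necessary. Within a block, $w_t$ moves by at most $\delta/2$.

For $p\ge2$, Burkholder's inequality shows that a sum of $J$ martingale differences bounded in $L^p$ has $L^p$ norm $O(\sqrt J)$. The other terms in Lemma D.1 contribute $O(1+J\eta)=O(1)$. Thus the sum of $\langle E,Q(M_t)\rangle-b(w_t)$ over any block has $L^p$ norm at most $C_p\sqrt J$.

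By Markov's inequality and a union bound, all these sums are at most $\beta J$, except with probability $O(TJ^{-p/2})$. This tends to zero when $p>2/a$.

**Step 3: The barrier.** On this event, we show by induction that every block starts at or above $w_1-\delta/2$. A block that starts at or above $w_1$ ends at or above $w_1-\delta/2$. A block that starts in $[w_1-\delta/2,w_1]$ stays in $I$, so its total increment is at least $\eta(\beta J-\beta J)=0$. This completes the induction.

Hence $w_t\ge w_1-\delta\ge|G_0|/2$ for every $t\le T$. ∎
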